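\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}
\title{Exact secrecy capacities for classes of orthogonal relay channels overheard on both components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a relay channel with orthogonal components and an external eavesdropper. Channel 1 connects the source to the relay and is not affected by the relay's input. Channel 2 connects the source and the relay to the destination. Aggarwal, Sankar, Calderbank and Poor gave secrecy capacity formulas for an eavesdropper on one channel, and only bounds for an eavesdropper on both. We show that their two formulas are incorrect, and we find the secrecy capacity whenever only channel 1 is overheard. When both channels are overheard, we find it for four classes of discrete memoryless channels. One class contains all channels with noiseless legitimate links, whatever the eavesdropper observes. Another has nondegenerate noisy links, with an eavesdropper that is degraded on channel 1 and weak on channel 2. For the Gaussian model with independent noises, we give the secrecy capacity in closed form when the secrecy capacity of channel 1 exceeds an explicit threshold and the eavesdropper's gains on channel 2 are sufficiently small. This includes an open set of parameters on which the full-cooperation outer bound is strictly loose.
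\end{abstract}

\section{Introduction}

A relay can protect a confidential message by strengthening the signal at the destination or by confusing an eavesdropper. Without a relay, the secrecy capacity is known from the work of Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK}. Lai and El Gamal \cite{LE} bounded it for the relay eavesdropper channel and introduced noise forwarding, in which the relay sends random codewords.

For the relay channel with orthogonal components, partial decode-and-forward (PDF) achieves the capacity in the absence of an eavesdropper \cite{EZ}. He and Yener \cite{HY} studied this channel with an untrusted relay. Aggarwal, Sankar, Calderbank and Poor \cite{ASCP} added an external eavesdropper, which overhears the channel to the relay (Case 1), the channel to the destination (Case 2), or both (Case 3). Their main theorem states the secrecy capacity in Cases 1 and 2 and bounds it in Case 3. For Gaussian channels they treat two extremes: a relay close enough to the source for full cooperation, and a relay that hears nothing. Awan, Zaidi and Vandendorpe \cite{AZV} and Wiese and Boche \cite{WB} studied the related model in which the transmitters confer over an untapped noiseless link. The matching bounds in \cite{AZV} also concern the two extremes of cooperation.

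In this paper we obtain exact results between these extremes, for channels in which the relay's input does not affect the channel on which it listens. The formulas of \cite[Theorem 4]{ASCP} turn out to be incorrect (Section \ref{sec:ex}). Theorem \ref{th:case1} replaces the first of them by the secrecy capacity of all such channels in Case 1. Theorems \ref{th:classes} and \ref{th:noisy} give the secrecy capacity in Cases 2 and 3 for four classes of channels, in each of which the destination is less noisy than the eavesdropper on their common channel. Theorem \ref{th:gauss} solves the Gaussian model in all three cases when the source-relay link is good enough to support correlated inputs and the eavesdropper is weak on the destination's channel. It needs no degradedness on that channel.

The main difficulty in Theorems \ref{th:noisy} and \ref{th:gauss} is that a relay with a noisy link can forward signals that it has not decoded. We show that this costs more rate at the destination than it hides from a weak eavesdropper. The proof uses a conditionally independent copy of the relay's observation. Such copies appear in converses for the primitive relay channel \cite{WO,LO}, and transport inequalities are used for converses in \cite{PW,BWO}. In the Gaussian model we must also rule out artificial noise that cancels at the destination. For this we prove a comparison inequality between two Gaussian channels (Lemma \ref{le:transport}).

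Section \ref{sec:model} gives the models, Section \ref{sec:dm} the discrete memoryless results, and Section \ref{sec:ex} the examples. Section \ref{sec:g} treats the Gaussian model, and Section \ref{sec:con} lists what remains open. The longer proofs are in the appendices.

\section{Channel Models and Preliminaries}\label{sec:model}

\subsection{Discrete Memoryless Model}

The source sends $(X_R,X_D)$ and the relay sends $X_2$. We write $X=(X_D,X_2)$. The relay receives $Y_1$, the destination $Y$, and the eavesdropper $(Z_1,Z_2)$. All alphabets are finite, and the channel law is
\begin{equation}\label{law}
p(y_1,z_1|x_R)\,p(y,z_2|x_D,x_2).
\end{equation}
The two factors are \emph{channel 1} and \emph{channel 2}. The marginals of channel 2 are $W(y|x)$ and $W_e(z_2|x)$. In Case 1, $Z_2$ is constant. In Case 2, $Z_1$ is constant. Case 3 is the general one.

\begin{remark}
The definition in \cite{ASCP} also allows the first factor in \eqref{law} to depend on $x_2$. We do not treat that possibility. The Gaussian model and all three examples of \cite{ASCP} have the form \eqref{law}.
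\end{remark}

A code of length $n$ and rate $R$ maps a uniform message $M$ stochastically to $(X_R^n,X_D^n)$. The relay chooses $X_{2,i}$ from $Y_1^{i-1}$ and private randomness. The secrecy capacity $C_s$ is the supremum of the rates at which both the error probability and $\frac1nI(M;Z_1^nZ_2^n)$ can be made to vanish.

The secrecy capacity of channel 1 alone is \cite{CK}
\[
S=\max_{p(v,x_R)}\,[I(V;Y_1)-I(V;Z_1)].
\]
We call channel 1 \emph{degraded} if $X_R\to Y_1\to Z_1$ is a Markov chain, which always holds in Case 2. We call it \emph{semideterministic} if $Y_1$ is a function of $X_R$. In both situations
\begin{equation}\label{Sbar}
S=\max_{p(x_R)}I(X_R;Y_1|Z_1),
\end{equation}
as one sees by taking $V=X_R$ or $V=Y_1$.

Let $\eta$ be the least number such that $I(T;Z_2)\le\eta I(T;Y)$ for all Markov chains $T\to X\to(Y,Z_2)$. The destination is \emph{less noisy} than the eavesdropper if $\eta\le1$. This order is preserved under products \cite{KM}, so that $\eta\le1$ implies
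\begin{equation}\label{ln}
I(T;Z_2^k|\Theta)\le I(T;Y^k|\Theta)\quad\text{whenever }(T,\Theta)\to X^k\to(Y^k,Z_2^k).
\end{equation}

\subsection{Gaussian Model}

After the legitimate gains are absorbed into the inputs, the Gaussian model is
\begin{align*}
Y_1&=X_R+N_1, & Z_1&=\alpha X_R+N_2,\\
Y&=X_D+X_2+N_3, & Z_2&=g_DX_D+g_2X_2+N_4,
\end{align*}
with independent standard Gaussian noises. The expected average powers of $X_R,X_D,X_2$ are at most $P_R,P_D,P_2>0$. With $C(x)=\frac12\log(1+x)$, we have $S=[C(P_R)-C(\alpha^2P_R)]^+$.

Logarithms are natural, except that numerical examples are in bits. We write $D$ for relative entropy, $|\cdot|$ for the Euclidean norm, and $\mmse(T|B)=\E|T-\E[T|B]|^2$.

\section{Discrete Memoryless Channel: Inner Bound and Capacity}\label{sec:dm}

For a distribution $p(q,u)p(x_D|q,u)p(x_2|q,u)$, define
\begin{align*}
R_1&=I(X;Y|Q)-I(X;Z_2|Q),\\
R_2&=I(X;Y|UQ)-I(X;Z_2|Q),\\
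R_3&=I(X_D;Y|X_2UQ)-I(UX_D;Z_2|Q).
\end{align*}
Maximizing over such distributions, let
\[
R^\star(s)=\max\min\{R_1,\ s+R_2,\ s+R_3\}.
\]
By Carath\'eodory's theorem, $|\mathcal Q|\le4$ and $|\mathcal U|\le|\mathcal X_D||\mathcal X_2|+2$ suffice. The function $R^\star$ is nondecreasing, and it is concave because of the time-sharing variable $Q$.

\begin{theorem}\label{th:inner}
If $I(X_2;Z_2|X_DUQ)\le I(X_2;Y|X_DUQ)$, then $C_s\ge\min\{R_1,S+R_2,S+R_3\}$. The condition holds whenever $U=X_2$ or $\eta\le1$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{ap:inner}. A wiretap code turns channel 1 into a secret link of rate $S$. On channel 2 we combine PDF with noise forwarding, as in \cite[Theorem 2]{AZV}, where the terms $R_2$ and $R_3$ also occur.
\end{IEEEproof}

In this scheme the relay discards the randomness that protects channel 1, so the destination does not have to decode it. The remaining theorems supply converses.

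\begin{theorem}\label{th:case1}
In Case 1, every channel of the form \eqref{law} has secrecy capacity
\begin{equation}\label{C1}
C_1=\max_{p(x)}\min\{I(X;Y),\ S+I(X_D;Y|X_2)\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Achievability is Theorem \ref{th:inner} with $U=X_2$. Conversely, Fano's inequality gives $nR-o(n)\le\sum_iI(X_i;Y_i)$. With the secrecy condition, it also gives
\begin{align*}
nR-o(n)&\le I(M;Y_1^nX_2^nY^n)-I(M;Z_1^n)\\
&=[I(M;Y_1^n)-I(M;Z_1^n)]+I(M;Y^n|Y_1^nX_2^n).
\end{align*}
The bracket is at most $nS$ by the converse of \cite{CK}, and the last term is at most $\sum_iI(X_{D,i};Y_i|X_{2,i})$. Both terms in \eqref{C1} are concave in $p(x)$, so we may average over $i$.
\end{IEEEproof}

We now let the eavesdropper overhear both channels.

\begin{theorem}\label{th:classes}
Suppose that $\eta\le1$. Then $C_s=R^\star(S)$ under each of the following conditions.
\begin{enumerate}
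\item[(i)] Channel 1 is degraded or semideterministic, and $W_e$ does not depend on $x_2$.
\item[(ii)] Channel 1 is semideterministic, and $X_D$ is a function of $Y$.
\item[(iii)] Channel 1 is semideterministic, and the right derivative of $R^\star$ at $S$ is at most $1-\eta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{ap:classes}.
\end{IEEEproof}

\begin{remark}
If $Y_1=X_R$ and $Y=(X_D,X_2)$, part (ii) applies to every pair of eavesdropping channels. Then $S=\max H(X_R|Z_1)$ and
\[
C_s=\max\min\{H(X_DX_2|Z_2Q),\ S+H(X_D|UQ)-I(UX_D;Z_2|Q)\}.
\]
\end{remark}

In the next theorem all links are noisy and the eavesdropper may hear the relay. Its hypotheses concern the Case 1 problem \eqref{C1}. They say that both terms there are binding, and that the best source input depends on the relay input.

\begin{theorem}\label{th:noisy}
Let channel 1 be degraded, with all $p(y_1|x_R)>0$. Let $W$ have positive entries and linearly independent rows $W(\cdot|x)$. Suppose that
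\begin{enumerate}
\item[(a)] $C_1<\max_{p(x)}I(X;Y)$ and $C_1<S+\max_{p(x)}I(X_D;Y|X_2)$;
\item[(b)] a maximizer $P_0$ of \eqref{C1} gives positive probability to every $x_2$, and its conditional laws $P_0(\cdot|x_2)$ are pairwise distinct.
\end{enumerate}
Then there is an $\epsilon>0$ such that
\begin{equation}\label{pdf}
C_s=\max_{p(x)}\big[\min\{I(X;Y),\ S+I(X_D;Y|X_2)\}-I(X;Z_2)\big]
\end{equation}
for every $W_e$, on any finite output alphabet, with $\chi^2(W_e(\cdot|x)\|W_e(\cdot|x'))\le\epsilon$ for all $x,x'$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{ap:noisy}. The proof shows that a code loses rate in proportion to the fraction of relay symbols that the source cannot predict.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

In our notation, \cite[Theorem 4]{ASCP} asserts that the secrecy capacity is
\begin{equation}\label{old}
\max\big[\min\{I(V_DV_R;YY_1|V_2U),\ I(V_DV_2;Y|U)\}-L\big]^+,
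\end{equation}
with $L=I(V_R;Z_1|U)$ in Case 1 and $L=I(V_DV_2;Z_2|U)$ in Case 2. The maximum is over all chains $U\to(V_R,V_D,V_2)\to(X_R,X_D,X_2)$.

\begin{example}
Let $Y=X_2$ be one bit, and let $Y_1,Z_1,Z_2$ be constant. The source is disconnected from the destination, so $C_s=0$. Take $V_D=X_2$ uniform and the other auxiliary variables constant. Then \eqref{old} gives one bit in both cases. The reason is that separate transmitters cannot implement a joint prefix channel.
\end{example}

One might try to repair \eqref{old} by allowing only prefixes $p(x_R|v_R)p(x_D|v_D)p(x_2|v_2)$. The next two examples show that this restricted formula can be too small.

\begin{example}
In Case 1, let $Y_1=X_R$ consist of two bits, and let $Z_1$ be $X_R$ erased with probability $1/2$. Let $Y=X_2$ be one bit and let $X_D$ be constant. Then $S=1$, and $C_s=1$ by Theorem \ref{th:case1}. In the restricted formula put $t=I(V_R;X_R|U)$. The two terms in the minimum are at most $t$ and $1$, and $L=t/2$. The value is therefore at most $1/2$.
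\end{example}

\begin{example}
In Case 2, let all inputs be bits and let $Y=(X_D,X_2)$. Let $Y_1$ and $Z_2$ be $X_R$ and $X_D\oplus X_2$, each erased with probability $1/2$. Then $S=1/2$. Theorem \ref{th:inner} with independent uniform inputs and constant $U,Q$ achieves $3/2$, and $C_s\le C_1=3/2$. Thus $C_s=3/2$.

In the restricted formula put $t=I(V_D;X_D|V_2U)$ and $t'=H(X_2|V_2)$. The two terms in the minimum are at most $t+1/2$ and $2-t'$. Also
\[
2L=I(V_DV_2;X_D\oplus X_2|U)\ge H(X_D|V_2U)-H(X_D|V_D)-t'=t-t'.
\]
Bounding the minimum by the average shows that the value is at most $5/4$.
\end{example}

The last example shows that the hypotheses of Theorem \ref{th:noisy} can be met.

\begin{example}
Let $Y=X_D+X_2$ be the binary adder channel, and let $1/2<S<2/3$. Write $p=\Pr(X_D\ne X_2)$ and let $h_b$ be the binary entropy. Then $I(X;Y)\le h_b(p)+1-p$ and $I(X_D;Y|X_2)\le h_b(p)$. Hence \eqref{C1} has a unique maximizer, in which $X_2$ is uniform and $X_D\oplus X_2$ is independent of it, with $p=1-S$. Its value is $S+h_b(S)<\min\{\log_23,S+1\}$, so (a) and (b) hold.

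By continuity, they also hold for every nearby positive $W$ with four outputs and full rank. The constants in Appendix \ref{ap:noisy} are locally uniform in $W$ and $p(y_1|x_R)$. In particular, \eqref{pdf} holds on a nonempty open set of Case 2 channels of the form \eqref{law}.
\end{example}

\section{Gaussian Model}\label{sec:g}

\subsection{Secrecy Capacity}

For $0\le\rho\le1$, define
\begin{align*}
P_Y(\rho)&=P_D+P_2+2\rho\sqrt{P_DP_2},\\
P_Z(\rho)&=g_D^2P_D+g_2^2P_2+2\rho g_Dg_2\sqrt{P_DP_2},\\
\phi(\rho)&=C(P_Y(\rho))-C((1-\rho^2)P_D).
\end{align*}
The function $\phi$ is strictly increasing, with $\phi(0)=C(P_2/(1+P_D))$.

Gaussian inputs maximize both terms of \eqref{C1} for given second moments \cite{EZ}. The proof of Theorem \ref{th:case1} therefore gives, for all parameters in Case 1,
\[
C_s=\max_{0\le\rho\le1}\min\{C(P_Y(\rho)),\ S+C((1-\rho^2)P_D)\}.
\]
The next theorem covers Cases 2 and 3.

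\begin{theorem}\label{th:gauss}
Fix $\alpha,P_R,P_D,P_2$ with $S>\phi(0)$, and let $\rho\in(0,1]$ solve $\phi(\rho)=\min\{S,\phi(1)\}$. There is a $g_0>0$ such that
\begin{equation}\label{gcap}
C_s=C(P_Y(\rho))-C(P_Z(\rho))\qquad\text{whenever }|g_D|,|g_2|\le g_0.
\end{equation}
On the parameter set $\phi(0)<S<\phi(1)$, the threshold $g_0$ can be chosen locally uniformly.
\end{theorem}

\begin{IEEEproof}
Achievability is Theorem \ref{th:inner} with $U=X_2$ and full-power Gaussian inputs of correlation $\rho$.

Allowing full cooperation between the source and the relay gives the outer bound \cite{LS}, \cite[Theorem 5]{ASCP}
\begin{equation}\label{miso}
C_s\le\max_{\mathbf K}\,[C(\mathbf 1^T\mathbf K\mathbf 1)-C(\mathbf g^T\mathbf K\mathbf g)],
\end{equation}
where $\mathbf g=(g_D,g_2)^T$ and $\mathbf K$ ranges over covariance matrices with diagonal entries at most $P_D,P_2$. For small gains the objective increases in every entry of $\mathbf K$, so the maximum is at full power and correlation one. This settles the case $S\ge\phi(1)$.

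The converse for $\phi(0)<S<\phi(1)$ is proved in Appendices \ref{ap:lemmas} and \ref{ap:gauss}.
\end{IEEEproof}

\begin{remark}
For $\phi(0)<S<\phi(1)$ and small gains, \eqref{gcap} is strictly below \eqref{miso}. The theorem thus determines $C_s$ on an open set of all six parameters on which the source-relay link limits the rate.
\end{remark}

\subsection{Illustration of Results}

As in \cite{ASCP}, place the source at $0$, the destination at $1$ and the relay at $r\in(0,1)$, with unit powers and path-loss exponent $2$. Then $P_R=r^{-2}$, $P_D=1$ and $P_2=(1-r)^{-2}$. In Case 2, the full-cooperation regime $S\ge\phi(1)$ is $r\le(3-\sqrt5)/2\approx0.382$. For each $r$ strictly between this value and $2-\sqrt2\approx0.586$, Theorem \ref{th:gauss} gives $C_s$ in all three cases once the eavesdropper is far enough away.

At $r=1/2$ in Case 2, we get $\rho=(2\sqrt6-2)/5\approx0.580$. The secrecy capacity is then about $1.528-C(P_Z(\rho))$ bits, whereas \eqref{miso} gives about $1.661-C(P_Z(1))$ bits.

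\section{Conclusions}\label{sec:con}

For channels of the form \eqref{law}, we have determined the secrecy capacity in Case 1, and for several discrete and Gaussian classes in Cases 2 and 3. In all of them it is optimal to secure the source-relay link by a separate wiretap code.

Cases 2 and 3 are not solved here in general. In particular, we leave open Gaussian channels with $S\le\phi(0)$ or with a strong eavesdropper on channel 2. We have not optimized or numerically evaluated the thresholds $\epsilon$ and $g_0$.

\appendices

\section{Proof of Theorem \ref{th:inner}}\label{ap:inner}

Put $r_2=I(X_2;Z_2|X_DUQ)$. Choose $r_0,r_1\ge0$ with the largest sum subject to
\[
r_0\le S,\quad r_1\le I(X_D;Y|X_2UQ),\quad r_1+r_2\le I(X;Y|UQ),\quad r_0+r_1+r_2\le I(X;Y|Q).
\]
These constraints are feasible because $r_2\le I(X_2;Y|X_DUQ)$. The largest sum satisfies
\begin{equation}\label{sum}
r_0+r_1+r_2-I(X;Z_2|Q)=\min\{R_1,S+R_2,S+R_3\}.
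\end{equation}
Now multiply all three rates by a factor slightly less than one.

Draw a public sequence $q^n$ and random superposition codewords $u^n(m_0)$, $x_D^n(m_0,m_1)$ and $x_2^n(m_0,m_2)$, where $m_j$ has rate $r_j$. The source has a uniform pair $J=(M_0,M_1)$. It sends $M_0$ to the relay by a wiretap code with vanishing error probability and $I(M_0;Z_1^n)=o(n)$. The relay draws $M_2$ uniformly, and in the next block both nodes send their codewords on channel 2.

Suppose first that the relay uses the true $M_0$. The rates satisfy the decoding conditions of a multiple access channel with a common message \cite{SW}, so $I(J;Y^n)\ge n(r_0+r_1)-o(n)$. By the choice of $r_2$, the index $M_2$ can be decoded from $(J,Z_2^n)$. Hence
\[
I(J;Z_2^n)=I(JM_2;Z_2^n)-I(M_2;Z_2^n|J)\le nI(X;Z_2|Q)-nr_2+o(n).
\]
These bounds hold on average over the codebook. Since $Z_1^n$ and $Z_2^n$ are independent given $J$, we also have $I(J;Z_1^nZ_2^n)\le I(J;Z_2^n)+o(n)$. Using the relay's estimate of $M_0$ changes the outputs with vanishing probability, and therefore changes these informations by $o(n)$.

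Thus, for some codebook, $\frac1n[I(J;Y^n)-I(J;Z_1^nZ_2^n)]$ is at least \eqref{sum} up to an arbitrarily small error. Repeating the scheme over pipelined blocks creates a memoryless wiretap channel with input $J$, on which this rate is achievable \cite{CK}. The argument applies to Gaussian codebooks after the usual small reduction of the powers.

\section{Proof of Theorem \ref{th:classes}}\label{ap:classes}

Theorem \ref{th:inner} gives achievability. For the converse, let $A=(M,X_R^n,X_D^n)$ and $G=Z_1^n$, and put
\[
\Phi=I(A;Y^n|G)-I(A;Z_2^n|G).
\]
Reliability and secrecy give $nR-o(n)\le I(M;Y^n|G)-I(M;Z_2^n|G)$. Applying \eqref{ln} given $(M,G)$, and then given $(A,G)$, we obtain
\begin{equation}\label{start}
nR-o(n)\le\Phi\le I(X^n;Y^n|G)-I(X^n;Z_2^n|G).
\end{equation}
By \eqref{Sbar}, $I(A;Y_1^n|G)\le nS$. Since $X_2^n$ is independent of $A$ given $(Y_1^n,G)$,
\begin{equation}\label{cut}
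I(A;Y^n|G)\le nS+I(X_D^n;Y^n|X_2^nY_1^nG).
\end{equation}
In each part below we choose variables $U_i,Q_i$. The quantities $R_j$ are then evaluated at a uniform time index, which is included in $Q$.

\subsection{Part (i)}

Take $Q_i=(G,Z_2^{i-1})$ and $U_i=X_{2,i}$. By \eqref{ln}, the entropies $H(Y_i|GY^{i-1})$ and $H(Y_i|X_{2,i}GY^{i-1})$ do not decrease when $Y^{i-1}$ is replaced by $Z_2^{i-1}$. Hence
\begin{align*}
I(X^n;Y^n|G)&\le\textstyle\sum_iI(X_i;Y_i|Q_i),\\
I(X_D^n;Y^n|X_2^nY_1^nG)&\le\textstyle\sum_iI(X_{D,i};Y_i|X_{2,i}Q_i).
\end{align*}
Also $I(X^n;Z_2^n|G)=\sum_iI(X_i;Z_{2,i}|Q_i)$, so \eqref{start} gives $\Phi\le nR_1$. Since $W_e$ does not depend on $x_2$, we have $I(A;Z_2^n|G)=I(X^n;Z_2^n|G)$. Then \eqref{cut} gives $\Phi\le n(S+R_3)$, and $R_2=R_3$.

\subsection{Part (ii)}

Keep the same $Q_i$, so that again $\Phi\le nR_1$. As in the converse for cribbing encoders \cite{WvdM}, we put the past source inputs into the auxiliary variable: $U_i=(Y_1^n,X_D^{i-1})$.

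Given $(Y_1^n,G,X_D^{i-1})$, the pair $(X_2^n,Z_2^{i-1})$ is independent of $X_D^n$. Thus $X_{D,i}$ and $X_{2,i}$ are independent given $(U_i,Q_i)$, and
\[
I(X_D^n;Y^n|X_2^nY_1^nG)\le H(X_D^n|Y_1^nG)=\sum_iH(X_{D,i}|U_iQ_i)=\sum_iI(X_{D,i};Y_i|X_{2,i}U_iQ_i).
\]
Since $U_i$ is a function of $A$, we have $I(A;Z_2^n|G)\ge\sum_iI(U_iX_{D,i};Z_{2,i}|Q_i)$. Therefore $\Phi\le n(S+R_3)$. Finally, because $Y$ determines $X_D$,
\[
R_2-R_3=I(X_2;Y|X_DUQ)-I(X_2;Z_2|X_DUQ)\ge0.
\]

\subsection{Part (iii)}

Take $Q_i=G$ and $U_i=Y_1^n$. Let
\[
m_Y=\sum_iI(Y_i;Y^{i-1}|G),\qquad m_Z=\sum_iI(Z_{2,i};Z_2^{i-1}|G).
\]
The definition of $\eta$, followed by \eqref{ln}, gives
\begin{equation}\label{mem}
m_Z\le\eta\sum_iI(Y_i;Z_2^{i-1}|G)\le\eta\,m_Y.
\end{equation}
We claim that
\[
\Phi\le nR_1-m_Y+m_Z,\qquad\Phi\le n(S+R_2)+m_Z,\qquad\Phi\le n(S+R_3)+m_Z.
\]
The first inequality is \eqref{start}. The second follows from \eqref{start} and
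\[
I(X^n;Y^n|G)\le H(Y_1^n|G)+\sum_iI(X_i;Y_i|U_iG).
\]
The third follows from \eqref{cut} and $H(Z_2^n|AG)\le\sum_iH(Z_{2,i}|U_iX_{D,i}G)$. Together they give
\[
\Phi+m_Y-m_Z\le nR^\star(S+m_Y/n)\le nR^\star(S)+(1-\eta)m_Y,
\]
where the last step uses concavity and the hypothesis. By \eqref{mem}, $\Phi\le nR^\star(S)$.

\section{Proof of Theorem \ref{th:noisy}}\label{ap:noisy}

We first compare two channels that are close to memoryless in relative entropy.

\begin{lemma}\label{le:dm}
Let $\Theta,T^n,B^n,B'^n$ take finitely many values. Let $F_i,F_i'$ be channels, which may depend on $\Theta$. Suppose that the rows of each $F_i'$ have a common support, on which their entries are at least $w>0$, and that
\[
\|F_i'(\cdot|t)-F_i'(\cdot|\tilde t)\|_1\le\lambda\|F_i(\cdot|t)-F_i(\cdot|\tilde t)\|_1\quad\text{for all }t,\tilde t.
\]
Let $d=\E D(P_{B^n|T^n\Theta}\|\prod_iF_i(\cdot|T_i))$, and define $d'$ likewise from $B'^n$ and $F_i'$. Then
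\[
I(T^n;B'^n|\Theta)\le\Big(1+\frac{4+16\lambda^2}{w}\Big)\big[I(T^n;B^n|\Theta)+d+d'\big].
\]
\end{lemma}

\begin{IEEEproof}
We may assume that $d,d'<\infty$ and that $B^n,B'^n$ are independent given $(T^n,\Theta)$. Let $\Theta_i=(\Theta,B^{i-1},B'^{i-1})$, $j_i=I(T^n;B_i|\Theta_i)$ and $j_i'=I(T^n;B_i'|\Theta_i)$. The chain rule gives
\[
I(T^n;B'^n|\Theta)\le\sum_i(j_i+j_i'),\qquad\sum_ij_i\le I(T^n;B^n|\Theta).
\]
Let $\pi,\pi'$ be the laws of $B_i,B_i'$ given $(T^n,\Theta_i)$. Their mean divergences $d_i,d_i'$ from $F_i(\cdot|T_i),F_i'(\cdot|T_i)$ sum over $i$ to $d,d'$.

Let $\tilde T^n$ be an independent copy of $T^n$ given $\Theta_i$, let $\tilde\pi$ be the corresponding value of $\pi$, and let $\bar\pi=P_{B_i|\Theta_i}$. Then
\[
j_i'\le\E D(\pi'\|F_i'(\cdot|\tilde T_i))\le w^{-1}\E\|\pi'-F_i'(\cdot|\tilde T_i)\|_1^2.
\]
The last norm is at most
\[
\|\pi'-F_i'(\cdot|T_i)\|_1+\lambda\big(\|F_i(\cdot|T_i)-\pi\|_1+\|\pi-\bar\pi\|_1+\|\bar\pi-\tilde\pi\|_1+\|\tilde\pi-F_i(\cdot|\tilde T_i)\|_1\big).
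\]
The Cauchy--Schwarz and Pinsker inequalities now give $j_i'\le w^{-1}(1+4\lambda^2)(2d_i'+4d_i+4j_i)$. Sum over $i$.
\end{IEEEproof}

Theorem \ref{th:inner} with $U=X_2$ achieves \eqref{pdf}. In the converse, $K$ denotes constants that do not depend on $W_e$, on $n$ or on the code.

\subsection{The Optimal Input}

For input laws $P,P'$, the triangle inequality and the convexity of $\chi^2$ give
\[
D(PW_e\|P'W_e)\le\chi^2(PW_e\|P'W_e)\le\epsilon\|P-P'\|_1^2.
\]
Pinsker's inequality and the rank condition give
\begin{equation}\label{rank}
\|P-P'\|_1^2\le K\,D(PW\|P'W).
\end{equation}
Hence $\eta\le K\epsilon$. Also $I(X;Z_2)\le\epsilon$. The function
\[
\mathcal L(P,\mu)=(1-\mu)I(X;Y)-I(X;Z_2)+\mu[S+I(X_D;Y|X_2)]
\]
is concave in the input law $P$ for $0\le\mu\le1-\eta$, so it has a saddle point $(P^*,\mu)$ in that range.

As $\epsilon\to0$, every limit of such points is a saddle point of the Case 1 problem, whose value is $C_1$. By (a), the limiting multiplier lies in $(0,1)$. By the strict concavity of $I(X;Y)$, the limiting input is $P_0$. Thus, for small $\epsilon$, $P^*$ is close to $P_0$ and $\mu$ stays in a fixed compact subinterval of $(0,1)$. In particular $\mu$ is interior to $[0,1-\eta]$. The two terms of the minimum in \eqref{pdf} therefore agree at $P^*$, and $\mathcal L^*=\mathcal L(P^*,\mu)$ equals the right side of \eqref{pdf}.

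Let $q(y|x_2)$ be the conditional output law under $P^*$, and let $\Lambda(P)=\sum_xP(x)D(W(\cdot|x)\|q(\cdot|x_2))$. Then
\[
\Lambda(P)-I(X_D;Y|X_2)=\E D(P_{Y|X_2}\|q(\cdot|X_2)),
\]
which vanishes to second order at $P^*$. Replacing $I(X_D;Y|X_2)$ by $\Lambda(P)$ in $\mathcal L(\cdot,\mu)$ thus gives a concave function with the same value and directional derivatives at $P^*$. Consequently
\begin{equation}\label{kkt}
(1-\mu)I(X;Y)-I(X;Z_2)+\mu[S+\Lambda(P)]\le\mathcal L^*\quad\text{for all }P.
\end{equation}

\subsection{The Loss of a Code}

Let $A,G,\Phi$ be as in Appendix \ref{ap:classes}, and let $\bar P$ be the time-averaged law of $X_i$. From here on, variables without a time index denote whole blocks. Define
\begin{gather*}
a=I(X_2;Y|AG),\qquad b=I(X_2;Z_2|AG),\\
d_1=nS+a-I(X_2;Y|G),\qquad d_2=\E D(P_{Y|X_2G}\|q^n(\cdot|X_2)).
\end{gather*}
Here $d_1\ge0$, because $I(X_2;Y|G)\le I(X_2;A|G)+a\le nS+a$. We have
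\begin{gather*}
I(A;Y|G)=I(X;Y|G)-a=nS+n\Lambda(\bar P)-d_1-d_2,\\
I(A;Z_2|G)=I(X;Z_2|G)-b.
\end{gather*}
Weight the two expressions for $I(A;Y|G)$ by $1-\mu$ and $\mu$. By \eqref{mem} and concavity, $(1-\mu)I(X;Y|G)-I(X;Z_2|G)$ is at most $n$ times its single-letter value at $\bar P$. Then \eqref{kkt} gives
\begin{equation}\label{dmloss}
\Phi\le n\mathcal L^*-(1-\mu)a-\mu(d_1+d_2)+b.
\end{equation}
Put $\delta=a+d_1+d_2$. By \eqref{start} and \eqref{dmloss}, it suffices to prove that $b\le K\epsilon\delta$.

\subsection{A Copy of the Relay}

Draw $\tilde Y$ from $P_{Y|X_2G}$, independently of everything else given $(X_2,G)$. Apply Lemma \ref{le:dm} with $\Theta=(A,G)$, input $X_2$, outputs $Y$ and $\tilde Y$, and channels $F_i=W(\cdot|X_{D,i},\cdot)$ and $F_i'=q$. Its hypotheses hold because $W$ is positive and has distinct rows. It gives
\[
\tilde a:=I(X_2;\tilde Y|AG)\le K(a+d_2).
\]
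Given $G$, the chain $A\to X_R\to Y_1\to X_2\to\tilde Y$ is Markov. Hence $I(Y_1;\tilde Y|X_RG)\le\tilde a$, and
\[
I(X_R;Y_1|\tilde YG)=I(X_R;Y_1|G)-[I(X_2;Y|G)-\tilde a]\le d_1+\tilde a.
\]
Let $(Y_1',X_2')$ be an independent copy of $(Y_1,X_2)$ given $(A,G)$. Apply Lemma \ref{le:dm} again, with $\Theta=(\tilde Y,G)$, input $X_R$, outputs $Y_1$ and $Y_1'$, and $F_i=F_i'=p(y_1|x_R,Z_{1,i})$. These rows have a common support by degradedness and positivity. Here $d\le\tilde a$ and $d'=0$. Therefore
\begin{equation}\label{copy}
I(X_2';Y|X_2G)\le I(Y_1';X_R|X_2G)\le I(Y_1';X_R|\tilde YG)\le K\delta.
\end{equation}
Relative entropy from a product law is superadditive and convex, so \eqref{copy} implies
\[
\sum_i\E D\big(P_{Y_i|X_{2,i}X_{2,i}'}\,\|\,q(\cdot|X_{2,i})\big)\le d_2+I(X_2';Y|X_2G)\le K\delta.
\]
The events $(X_{2,i},X_{2,i}')=(s,t)$ and $(X_{2,i},X_{2,i}')=(t,s)$ have the same probability and induce the same law of $X_{D,i}$. For $s\ne t$, hypothesis (b) prevents that law from being close to both $P^*(\cdot|s)$ and $P^*(\cdot|t)$. By \eqref{rank}, the sum of the two corresponding divergences is at least a positive constant. Thus
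\[
\sum_i\Pr(X_{2,i}\ne X_{2,i}')\le K\delta.
\]
Finally, by memorylessness and convexity,
\[
b\le\sum_iI(X_{2,i};Z_{2,i}|AG)\le\sum_i\E D\big(W_e(\cdot|X_{D,i},X_{2,i})\,\|\,W_e(\cdot|X_{D,i},X_{2,i}')\big)\le K\epsilon\delta.
\]
This completes the proof.

\section{Two Lemmas on Gaussian Channels}\label{ap:lemmas}

All vectors lie in $\mathbb R^n$ and have finite second moments. The letter $N$ denotes fresh standard Gaussian noise. We write $T_s=\sqrt s\,T+N$ and $\N_t=\N(0,tI)$, and $\mathsf W_2$ is the quadratic Wasserstein distance. We use four known facts.
\begin{enumerate}
\item[(F1)] Talagrand's inequality \cite{Tal}: $\mathsf W_2^2(\pi,\N(m,vI))\le2vD(\pi\|\N(m,vI))$. The left side is at least the squared distance between the means.
\item[(F2)] The shifted chain rule \cite[Theorem 3.1]{AC}, for the Gaussian kernel:
\[
D(\pi*\N_t\|\nu*\N_t)\le D(\pi'\|\nu)+\mathsf W_2^2(\pi,\pi')/(2t).
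\]
\item[(F3)] The I-MMSE relation \cite{GSV}: $I(T;T_s|\Theta)$ is concave in $s$, with derivative $\frac12\mmse(T|T_s\Theta)$. In particular,
\[
\tfrac s2\mmse(T|T_s\Theta)\le I(T;T_s|\Theta)\le\tfrac s2\mmse(T|\Theta).
\]
\item[(F4)] The entropy power inequality, in the form $D(P_{\theta T+\sqrt{1-\theta^2}N}\|\N_1)\le\theta^2D(P_T\|\N_1)$ for $|\theta|\le1$.
\end{enumerate}

\begin{lemma}\label{le:g}
Let $J,\Theta,B$ be jointly distributed, let $T$ be a function of $J$, and put $d=\E D(P_{B|J\Theta}\|\N(T,I))$. Then
\begin{enumerate}
\item[(a)] $I(J;T_s|\Theta)\le I(J;B|\Theta)+\frac s{1-s}\,d$ for $0\le s<1$;
\item[(b)] $I(J;B|\Theta)\le(1+2/s)\,I(J;T_s|\Theta)+2d$ for $s>0$;
\item[(c)] $\mmse(T|B\Theta)\le4[I(J;B|\Theta)+d]$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) For $s>0$, let $t=1/s-1$. The left side is at most $\E D(\N(T,I)*\N_t\|P_{B|\Theta}*\N_t)$. Apply (F2) with $\pi'=P_{B|J\Theta}$, and then (F1).

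(b) Let $\hat T=\E[T|T_s\Theta]$ and $m=\E[B|J\Theta]$. By (F1), $\E|m-T|^2\le2d$. Hence
\begin{align*}
I(J;B|T_s\Theta)&\le\E D(P_{B|J\Theta}\|\N(\hat T,I))\\
&=d+\E\langle m-T,T-\hat T\rangle+\tfrac12\E|T-\hat T|^2\le2d+\E|T-\hat T|^2.
\end{align*}
Add $I(J;T_s|\Theta)$ and use (F3).

(c) Let $(J',T')$ be an independent copy of $(J,T)$ given $(B,\Theta)$. Then
\[
\E D(P_{B|JJ'\Theta}\|\N(T,I))=d+I(B;J'|J\Theta)\le d+I(B;J|\Theta).
\]
By (F1), $m=\E[B|JJ'\Theta]$ satisfies $\E|m-T|^2\le2[d+I(B;J|\Theta)]$. By symmetry the same bound holds for $T'$. Now use $2\mmse(T|B\Theta)=\E|T-T'|^2\le4\E|m-T|^2$.
\end{IEEEproof}

The next lemma compares a weak observation of $V$ with an observation of another vector $\Sigma$. It says that the first carries little more information than the second if $V$ and $\Sigma+N$ are nearly optimally coupled. For $\Sigma=0$ it is a lower bound on Gaussian correlation, of the kind studied in \cite{IM,SG}.

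\begin{lemma}\label{le:transport}
Let $N$ be independent of $(\Sigma,V)$, and let $\gamma>0$. Then
\[
I(V;V_{\gamma^2})\le I(\Sigma;\Sigma+N)+4\gamma\max_{V^*}\E\langle\Sigma+N,\,V^*-V\rangle,
\]
where the maximum is over couplings of $\Sigma+N$ with a vector $V^*$ that has the law of $V$.
\end{lemma}

\begin{IEEEproof}
Put $Y^\tau=\Sigma+\tau N$ and
\[
f(\tau)=\max_{V^*}\E\langle Y^\tau,V^*\rangle,\qquad\psi(\tau)=I(V;V_{\gamma^2})-I(\Sigma;Y^\tau).
\]
The maximum may equally be taken over couplings of $V^*$ with $(\Sigma,N)$. Thus $f$ is a maximum of affine functions, and is convex. It is even, hence nondecreasing for $\tau\ge0$. Also $f(0)\ge\E\langle\Sigma,V\rangle=\E\langle\Sigma+N,V\rangle$. It therefore suffices to show that $\psi(1)\le4\gamma[f(1)-f(0)]$.

Fix $\tau>0$ at which $f$ is differentiable. Take an optimal $V^*$ such that $\Sigma\to Y^\tau\to V^*$ is Markov. Then $f'(\tau)=\E\langle N,V^*\rangle$. Let $\xi_t=\gamma tV^*+\omega_t$, where $\omega$ is an independent Brownian motion, and put $u=I(V^*;\xi_1|\Sigma)$.

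By the innovation theorem \cite{LSh}, the vector
\[
\bar N=\xi_1-\gamma\int_0^1\E[V^*|\Sigma,\xi_{[0,t]}]\,dt
\]
is standard Gaussian and independent of $\Sigma$. By (F3),
\[
\E\langle\bar N,V^*\rangle=\gamma\int_0^1\mmse(V^*|\Sigma,\xi_t)\,dt=2u/\gamma.
\]
The pair $(\Sigma+\tau\bar N,V^*)$ is another admissible coupling, so optimality gives $2u/\gamma\le f'(\tau)$.

The Markov chain $\Sigma\to Y^\tau\to V^*\to\xi_1$ gives
\[
I(\Sigma;Y^\tau|\xi_1)=I(\Sigma;Y^\tau)-I(\Sigma;\xi_1)=u-\psi(\tau),\qquad I(Y^\tau;\xi_1|\Sigma)\le u.
\]
It also gives $\mmse(\Sigma|Y^\tau,\xi_1)=\mmse(\Sigma|Y^\tau)$. Apply Lemma \ref{le:g}(c) with $T=\Sigma/\tau$, $B=Y^\tau/\tau$ and $\Theta=\xi_1$. Together with (F3), this yields
\[
\tau\psi'(\tau)=\tau^{-2}\mmse(\Sigma|Y^\tau)\le8u-4\psi(\tau)\le4\gamma f'(\tau)-4\psi(\tau).
\]
Hence $(\tau^4\psi)'\le4\gamma f'$ almost everywhere on $(0,1)$. Since $I(\Sigma;Y^\tau)=O(\tau^{-2})$, we have $\tau^4\psi(\tau)\to0$ as $\tau\to0$. Integrating proves the lemma.
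\end{IEEEproof}

\section{Proof of Theorem \ref{th:gauss}: The Converse}\label{ap:gauss}

Assume that $\phi(0)<S<\phi(1)$, so that $|\alpha|<1$ and $0<\rho<1$. Let $|g_D|,|g_2|\le g$, where $g>0$ is small. Write $P_Y,P_Z$ for their values at $\rho$, and put
\begin{gather*}
R^\circ=C(P_Y)-C(P_Z),\qquad\gamma=g_2-g_D,\\
\kappa=\rho\sqrt{P_D/P_2},\qquad\beta=1+\kappa,\qquad v=1+(1-\rho^2)P_D.
\end{gather*}
Then $1+P_Y=\beta^2P_2+v$ and $P_Z=(g_D\beta+\gamma)^2P_2+g_D^2(v-1)$.

The letter $K$ denotes constants that depend only on $\alpha,P_R,P_D,P_2$ and are locally bounded in these parameters. Variables denote whole blocks, and $A=(M,X_R,X_D)$. Note that $Z_1$ is independent of the other channel variables given $X_R$.

Let $q(\cdot|x_2)=\N(\beta x_2,vI)$, and define
\begin{align*}
a&=I(X_2;Y|A), & b&=I(X_2;Z_2|A),\\
d_1&=I(A;Y_1|YZ_1), & d_2&=\E D(P_{Y|Y_1X_2}\|q(\cdot|X_2)),\\
d_Y&=\E D(P_{Y|Z_1}\|\N_{1+P_Y}), & d_Z&=\E D(P_{Z_2|Z_1}\|\N_{1+P_Z}),\\
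e&=I(A;Z_2|MZ_1)-I(A;Y|MZ_1), & \sigma&=I(A;Y_1X_2Y|M)-I(A;Z_1Z_2|M).
\end{align*}
The sum $\delta=a+d_1+d_2+d_Y$ measures the departure of the code from PDF, and it is $O(n)$. We show that the possible gains $b$, $d_Z$ and $e$ are small compared with $\delta$, while the loss is proportional to $\delta$.

\subsection{A Weighted Bound}

Let $\Lambda_Y$, $\Lambda_2$ and $\Lambda_Z$ be the mean divergences of $P_{Y|X}$ from $\N_{1+P_Y}$, of $P_{Y|X}$ from $q(\cdot|X_2)$, and of $P_{Z_2|X}$ from $\N_{1+P_Z}$. Explicitly,
\begin{gather*}
\Lambda_Y=nC(P_Y)+\frac{\E|X_D+X_2|^2-nP_Y}{2(1+P_Y)},\qquad
\Lambda_Z=nC(P_Z)+\frac{\E|g_DX_D+g_2X_2|^2-nP_Z}{2(1+P_Z)},\\
\Lambda_2=nC(v-1)+\frac{\E|X_D-\kappa X_2|^2-n(v-1)}{2v}.
\end{gather*}
Reliability, secrecy and $I(X_R;Y_1)-I(X_R;Z_1)\le nS$ give the two bounds
\begin{align*}
nR-o(n)&\le I(M;Y|Z_1)-I(M;Z_2|Z_1)=(\Lambda_Y-d_Y-a)-(\Lambda_Z-d_Z-b)+e,\\
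nR-o(n)&\le I(M;Y_1X_2Y)-I(M;Z_1Z_2)\le nS+(\Lambda_2-d_2)-(\Lambda_Z-d_Z-b)-\sigma.
\end{align*}
Weight them by $1-\mu$ and $\mu$, where
\[
\frac{1-\mu}{1+P_Y}-\frac{\mu\kappa}{v}=\frac{g_Dg_2}{1+P_Z}.
\]
For small $g$, $\mu$ is bounded away from $0$ and $1$. This choice cancels $\E\langle X_D,X_2\rangle$ in $(1-\mu)\Lambda_Y+\mu\Lambda_2-\Lambda_Z$. The coefficients of $\E|X_D|^2$ and $\E|X_2|^2$ are positive for small $g$, so we may insert the power constraints. Since $S+C(v-1)=C(P_Y)$, we obtain
\begin{equation}\label{master}
n(R-R^\circ)\le b+d_Z+(1-\mu)(e-d_Y-a)-\mu(d_2+\sigma)+o(n).
\end{equation}

\subsection{The Relay Can Estimate the Source's Signal}

We prove that
\begin{equation}\label{decode}
\mmse(X_R|Y_1)\le K\delta.
\end{equation}
Draw $\tilde Y$ from $P_{Y|Y_1X_2}$, independently of everything else given $(Y_1,X_2)$. Apply Lemma \ref{le:g}(b) with $J=(Y_1,X_2)$, $\Theta=A$, $B=\tilde Y/\sqrt v$, $T=\beta X_2/\sqrt v$ and $s=v/\beta^2$. It gives
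\[
\tilde a:=I(Y_1X_2;\tilde Y|A)\le Ka+2d_2.
\]
Let $t=1-\alpha^2$ and $G=Y_1+\sqrt t\,N$. We have $\alpha^2(1+t)<1$ and $I(G;Y|X_R)\le I(Y_1;Y|A)\le a$. Lemma \ref{le:g}(a), with $J=X_R$, $\Theta=Y$ and $B=G/\sqrt{1+t}$, gives $I(X_R;Z_1|Y)\le I(X_R;G|Y)+Ka$. Consequently
\[
I(X_R;Y_1|YG)=I(X_R;Y_1|Y)-I(X_R;G|Y)\le d_1+Ka.
\]
Next, the chain rule gives
\[
I(X_R;Y_1|\tilde YG)=I(X_R;Y_1|G)-I(Y_1;\tilde Y|G)+I(Y_1;\tilde Y|X_RG),
\]
and the same identity holds with $Y$ in place of $\tilde Y$. The middle terms agree, since $(Y_1,G,\tilde Y)$ and $(Y_1,G,Y)$ have the same law. Also $I(Y_1;\tilde Y|X_RG)\le\tilde a$. Thus $I(X_R;Y_1|\tilde YG)\le d_1+Ka+\tilde a$.

Given $(X_R,G)$, the vector $B=\sqrt{(1+t)/t}\,(Y_1-G/(1+t))$ has law $\N(T,I)$, where $T=\sqrt{t/(1+t)}\,X_R$. Apply Lemma \ref{le:g}(c) with $\Theta=(\tilde Y,G)$, for which $d\le\tilde a$. It gives $\mmse(X_R|Y_1\tilde YG)\le K\delta$. This is \eqref{decode}, because $X_R\to Y_1\to(\tilde Y,G)$ is Markov.

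\subsection{Bounds on $b$ and $d_Z$}

Let $(Y_1',X_2')$ be an independent copy of $(Y_1,X_2)$ given $A$. By \eqref{decode} and (F3),
\[
I(Y_1'X_2';Y|Y_1X_2)\le I(Y_1';X_R|Y_1X_2)\le K\delta.
\]
Adding $d_2$ and using (F1), we find that $m=\E[X_D|Y_1X_2Y_1'X_2']$ satisfies $\E|m-\kappa X_2|^2\le K\delta$. By symmetry the same holds for $X_2'$. Since $\kappa>0$, it follows that $\E|X_2-X_2'|^2\le K\delta$. Hence, by (F3),
\begin{equation}\label{b}
b\le\tfrac12g_2^2\mmse(X_2|A)=\tfrac14g_2^2\,\E|X_2-X_2'|^2\le Kg^2\delta.
\end{equation}
In the same way, $I(Z_1;Y|Y_1X_2)\le I(Z_1;X_R|Y_1X_2)\le K\delta$. By convexity,
\begin{equation}\label{d3}
d_3:=\E D(P_{Y|X_2Z_1}\|q(\cdot|X_2))\le d_2+I(Z_1;Y|Y_1X_2)\le K\delta.
\end{equation}

Put $c=g_D+\gamma/\beta$, so that $|c|\le3g$. Let $\pi$ and $\pi'$ be the conditional laws, given $Z_1$, of
\[
g_DY+\gamma X_2+\sqrt{\tfrac12-g_D^2v}\;N\qquad\text{and}\qquad cY+\sqrt{\tfrac12-c^2v}\;N.
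\]
If $Y$ is replaced by a sample from $q(\cdot|X_2)$, both become the conditional law of $c\beta X_2+N/\sqrt2$. By (F1) and \eqref{d3}, it follows that $\E\mathsf W_2^2(\pi,\pi')\le Kg^2\delta$.

Let $\nu=\N_{1/2+c^2\beta^2P_2}$. By (F4), $\E D(\pi'\|\nu)\le Kg^2d_Y$. Convolution with $\N_{1/2+g_D^2(v-1)}$ maps $\pi$ to $P_{Z_2|Z_1}$ and $\nu$ to $\N_{1+P_Z}$. Therefore (F2) gives
\begin{equation}\label{dZ}
d_Z\le Kg^2\delta.
\end{equation}

\subsection{A Nearly Optimal Coupling}

We replace $X_2$ by a nearby vector $V$ of small entropy, and show that $V$ is nearly optimally coupled with $Y$. Let $B_0=X_2+N$. Since $I(A;X_2|Y_1YZ_1)\le I(X_2;Y|AY_1)\le a$, we have
\[
I(X_2;B_0|YZ_1)\le I(A;Y_1X_2|YZ_1)+I(X_2;B_0|A)\le d_1+2a.
\]
Thus $\hat X=\E[X_2|B_0YZ_1]$ satisfies $I(X_2;\hat X|Z_1)\le I(X_2;Y|Z_1)+K\delta$, and $\E|X_2-\hat X|^2\le K\delta$ by (F3).

We now use the conditional strong functional representation lemma \cite{LiEG}. It provides a seed $\Omega$, which we take independent of everything so far, and a function $V$ of $(X_2,Z_1,\Omega)$ with two properties. First, $(X_2,Z_1,V)$ has the law of $(X_2,Z_1,\hat X)$. Second, $H(V|Z_1\Omega)\le I+\log(I+1)+O(1)$, where $I=I(X_2;\hat X|Z_1)$. Hence
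\begin{equation}\label{quant}
H(V|Z_1\Omega)\le I(X_2;Y|Z_1)+K\delta+o(n),\qquad\E|X_2-V|^2\le K\delta.
\end{equation}

Let $V^*$ be any vector, coupled arbitrarily with $Y$, such that $(V^*,Z_1,\Omega)$ has the law of $(V,Z_1,\Omega)$. Then
\begin{align*}
h(Y|Z_1)&\le H(V|Z_1\Omega)+\frac n2\log2\pi v+\frac{\E|Y-\beta V^*|^2}{2v},\\
h(Y|X_2Z_1)&=\frac n2\log2\pi v+\frac{\E|Y-\beta X_2|^2}{2v}-d_3.
\end{align*}
Subtracting, and using \eqref{d3} and \eqref{quant}, we get
\[
\E|Y-\beta X_2|^2\le\E|Y-\beta V^*|^2+K\delta+o(n).
\]
By (F1), $m'=\E[Y-\beta X_2|X_2Z_1]$ satisfies $\E|m'|^2\le2vd_3$. Therefore
\[
\E|Y-\beta V|^2-\E|Y-\beta X_2|^2=2\beta\E\langle m',X_2-V\rangle+\beta^2\E|X_2-V|^2\le K\delta.
\]
Since $\E|V^*|^2=\E|V|^2$, the last two displays imply
\begin{equation}\label{ot}
\E\langle Y,V^*-V\rangle\le K\delta+o(n).
\end{equation}

\subsection{The Bound on $e$}

Let $\Sigma=X_D+X_2$. Split the destination's observation as
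\[
Y_a=\sqrt{1-g}\,\Sigma+N_a,\qquad Y_b=\sqrt g\,\Sigma+N_b,\qquad Y=\sqrt{1-g}\,Y_a+\sqrt g\,Y_b,
\]
with independent standard noises. Then $Y$ is a sufficient statistic for $(Y_a,Y_b)$.

Let $B_1$ and $B_2$ be observations of $2\gamma V$ and $2\gamma(X_2-V)$ in independent standard noises. For small $g$, one can simulate $Z_2$ by adding Gaussian noise to $g_DY_a/\sqrt{1-g}+(B_1+B_2)/2$. With $\Theta=(M,Z_1,\Omega,Y_a)$, the chain rule and (F3) give
\[
I(A;Z_2|MZ_1)\le I(A;Y_a|MZ_1)+I(V;B_1|\Theta)+2\gamma^2\E|X_2-V|^2.
\]
Apply Lemma \ref{le:transport} to $(\sqrt g\,\Sigma,V)$ for each value of $\Theta$. The optimal couplings can be chosen measurably \cite[Corollary 5.22]{Vil}. We obtain a $V^*$ such that $(V^*,\Theta)$ has the law of $(V,\Theta)$ and
\[
I(V;B_1|\Theta)\le I(\Sigma;Y_b|\Theta)+8|\gamma|\,\E\langle Y_b,V^*-V\rangle.
\]
Since $Y_a$ is part of $\Theta$, we have $\E\langle Y_a,V^*-V\rangle=0$. The last expectation therefore equals $g^{-1/2}\E\langle Y,V^*-V\rangle$, to which \eqref{ot} applies.

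Moreover, $I(\Sigma;Y_b|\Theta)=I(A;Y_b|\Theta)+I(X_2;Y_b|AY_a)$. By the concavity in (F3), the last term is $a-I(X_2;Y_a|A)\le ga$. Also $I(A;Y_a|MZ_1)+I(A;Y_b|\Theta)=I(A;Y|MZ_1)$. Collecting terms and using $|\gamma|\le2g$, we conclude that
\begin{equation}\label{e}
e\le K\sqrt g\,\delta+o(n).
\end{equation}

\subsection{Two Bounds on $\sigma$, and the Conclusion}

Since $|g_D|\le1$, one can simulate $Z_2$ from $(X_2,Y)$. Hence $\sigma\ge I(A;Y_1|MZ_2)-I(A;Z_1|MZ_2)$. Apply Lemma \ref{le:g}(a) with $J=A$, $B=Y_1$, $\Theta=(M,Z_2)$ and $s=\alpha^2$. Here $d=I(Y_1;Z_2|A)\le b$, so by \eqref{b},
\begin{equation}\label{s1}
\sigma\ge-Kg^2\delta.
\end{equation}
For the second bound, the definition of $e$ and Fano's inequality give
\[
\sigma\ge I(A;Y_1|MY)-I(A;Z_1|MY)-e\ge I(A;Y_1|Y)-I(A;Z_1|Y)-e-o(n).
\]
Let $O=\sqrt{(1-\alpha^2)/2}\,X_R+N$. The pair $(Z_1,O)$ is equivalent to one observation of $X_R$ with squared gain $(1+\alpha^2)/2<1$. Lemma \ref{le:g}(a), with $\Theta=Y$ and $d\le a$, gives $I(A;Z_1O|Y)\le I(A;Y_1|Y)+Ka$. Thus
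\[
I(A;O|YZ_1)\le\sigma+e+Ka+o(n).
\]
Lemma \ref{le:g}(b), with $\Theta=(Y,Z_1)$, gives $d_1\le KI(A;O|YZ_1)+2a$. Together with \eqref{e}, this shows that for some constant $K_0\ge1$,
\begin{equation}\label{s2}
\sigma\ge d_1/K_0-K_0a-K\sqrt g\,\delta-o(n).
\end{equation}

Let $\theta=(1-\mu)/(2K_0)$, and average \eqref{s1} and \eqref{s2} with weights $1-\theta$ and $\theta$. Insert the result into \eqref{master}, along with \eqref{b}, \eqref{dZ} and \eqref{e}. This gives
\[
n(R-R^\circ)\le K\sqrt g\,\delta-\frac{1-\mu}{2}\,a-(1-\mu)d_Y-\mu d_2-\frac{\mu\theta}{K_0}\,d_1+o(n).
\]
The four subtracted terms add up to at least a fixed positive multiple of $\delta$. So there is a $g_0>0$, depending only on the constants above, such that for $g=g_0$ the right side is at most $o(n)$. Hence $R\le R^\circ$.

\end{document}
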